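# Peak-Age Limits of Uncoordinated Edge Caching with Memoryless Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Designs for fresh content delivery in Poisson cache-enabled networks usually tune the caching probabilities and one muting probability shared by all base stations (BSs). We determine how far such designs can be improved without coordination. The network is interference-limited, with Rayleigh fading and saturated interferers. Each BS independently draws a cache and an arbitrary, possibly cache-dependent, law from which its power is sampled afresh in every slot. For $F$ files with popularities $p_f$, caches of size $C<F$ and update rates tuned per link, the minimum mean peak age of information (PAoI) is asymptotic to $16cM$ as $M=(\sum_f\sqrt{p_f})^2/C$ grows, where $c$ is an explicit channel constant. Uniform caching with cache-dependent muting attains this limit. A shared muting probability loses the unbounded factor $(1+\sqrt F/\sum_f\sqrt{p_f})^2/4$, and the best cache-independent power control gives a mean PAoI of order $1+(\sum_f(p_f/f)^{1/3})^3/C$. For a fixed update rate, we find the minimum probability of missing a PAoI target, up to an additive error that vanishes for slow updates and loose targets, uniformly in the library. Under this second criterion, a shared muting probability is asymptotically optimal.

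**Index Terms**—Age of information, caching policy, random power control, converse bounds, stochastic geometry.

## I. Introduction

Content such as a local traffic map is useful only while it is fresh, and the age of information (AoI) measures this freshness at the receiver. When the content is spread over small edge caches, a user often has to be served by a distant BS while closer BSs interfere. The cache placement and the channel access rule therefore determine the age together.

Several works study this coupling in Poisson networks. Wen *et al.* [2] optimized random caching jointly with random muting for the success probability. Yang, Zhong, Zheng and Jin [1] introduced the PAoI into this setting. They obtained a critical caching probability and a placement that grows as the square root of the popularity. The closest later work is [3], which derives the exact mean local delay and optimizes it over the caching probabilities and a common active probability. Its phase transition is of the type found for ALOHA in [4], [5]. Topology-aware scheduling [6] and correlated placement [7] have also been studied, but they require information about other nodes.

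However, [1]–[3] optimize within one family of policies and give no lower bound outside it. A BS needs no coordination to use many power levels, or to let its activity depend on what it stores. The optimality results that we know of for on-off power concern noise-limited links [8] or the best response of a single node [9]. The outage optimization in [10] is restricted to ALOHA.

In this paper, we optimize over all policies in which the BSs act independently and sample their powers independently across slots. We obtain the minimum mean PAoI under per-link rate tuning with its exact leading constant, and to within an additive constant when $C=1$. This shows that the policies of [1]–[3] can be improved by an unbounded factor, and that optimizing the placement becomes asymptotically unnecessary. We then determine the optimal order when the power law may not depend on the cache. Finally, we prove that for the probability of missing a loose PAoI target at a small fixed update rate, no policy in the class improves on common muting by more than a vanishing amount.

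Our starting identity is the known invariance of the mean number of covering BSs under independent changes of power [11], [12]. Square-root frequency rules go back to broadcast scheduling [13], and mixing several scales of activity is an idea from [14]. The factor 4 in our delay formula appears for static ALOHA networks in [5]. Our contributions are the converse bounds over all power laws and the policies that match them.

## II. System Model

We use the physical model of [1]. The BSs form a static Poisson point process (PPP) of density $\lambda$ in the plane, and the typical user is at the origin. The path loss exponent is $\alpha>2$. Fading is Rayleigh and independent across links and slots, and noise is neglected. A transmission succeeds when its signal-to-interference ratio (SIR) exceeds $\theta>0$. Every unmuted BS interferes, and the serving BS devotes its unmuted slots to the typical user.

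Put $\delta=2/\alpha$ and

$$
g(y)=\frac1{1+y^{1/\delta}/\theta},\qquad c=\int_0^\infty g(y)\,dy=\frac{\pi\delta\,\theta^\delta}{\sin\pi\delta}.
$$

A BS at distance $r$ is given the coordinate $u=\pi\lambda r^2$, so the coordinates form a unit-rate PPP on $(0,\infty)$. A transmit power $P$ is described by its *strength* $z=P^\delta$. The mean received power is then proportional to $(z/u)^{1/\delta}$.

The user requests File $f$ with probability $p_f$, independently of the network, where $p_1\ge\dots\ge p_F>0$. Each BS stores at most $C$ files, with $1\le C<F$. We write

$$
S=\sum_{f=1}^F\sqrt{p_f},\qquad M=\frac{S^2}{C},\qquad \Lambda=\sum_{f=1}^F\Big(\frac{p_f}{f}\Big)^{1/3}.
$$

### A. Random Caching and Power Control

An *uncoordinated policy* gives the BSs i.i.d. marks $(\mathcal K,\nu)$, independent of their locations. Here $\mathcal K$ is the set of cached files and $\nu$ is a probability law on $[0,\infty)$. The two may depend on each other arbitrarily. In each slot, each BS independently samples its strength from its own $\nu$, and strength zero means muting.

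Let $m(\nu)$ be the mean of $\nu$ and $\bar z=\mathbb E\,m(\nu)$. We assume $0<\bar z<\infty$, since otherwise all BSs are silent or the interference is infinite. There is no other power constraint. The caching probabilities are $q_f=\mathbb P(f\in\mathcal K)$. Every vector in

$$
\mathcal Q=\Big\{\mathbf q\in[0,1]^F:\ \sum_f q_f\le C\Big\}
$$

is realized by some law of $\mathcal K$ [15].

Let $\Phi$ be the marked process. The BSs that hold File $f$ form $\Phi_f$ and the others form $\Phi_{-f}$, and these two PPPs are independent. A request for File $f$ is served by one BS of $\Phi_f$, fixed over time. Our lower bounds allow this BS to be chosen with full knowledge of $\Phi$, whereas our constructions use the nearest holder.

We also consider two subclasses.

1. *Cache-blind policies:* $\mathcal K$ and $\nu$ are independent.
2. *Common muting:* every BS has strength 1 with the same probability $\beta$ and is muted otherwise, and the nearest holder serves. This is the class used in [1], [3].

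Define $G_\nu(y)=\int g(y/z)\,\nu(dz)$, with $g(\infty)=0$. Then

$$
\int_0^\infty G_\nu(v/t)\,dv=c\,m(\nu)\,t. \tag{1}
$$

For a set $\Xi$ of BSs, let

$$
L_\Xi(t)=\prod_{i\in\Xi}\big(1-G_{\nu_i}(u_i/t)\big),\qquad L_\Xi(\infty)=0.
$$

This function is nonincreasing. Averaging over fading and strengths, the per-slot success probability of BS $i$ given $\Phi$ is

$$
\mu_i=\int L_{\Phi\setminus\{i\}}(u_i/z)\,\nu_i(dz). \tag{2}
$$

We write $\mu_f$ for this value at the BS serving File $f$, and set $\mu_f=0$ if no BS holds the file. Thus all $F$ files are to be delivered from the edge.

### B. Performance Metric

As in [1], updates arrive at Bernoulli rate $\zeta\in(0,1)$ and are served in order, with retransmissions. A link with success probability $\mu$ has time-averaged PAoI

$$
A(\mu,\zeta)=\frac1\zeta+\frac{1-\zeta}{\mu-\zeta}\quad\text{if }\mu>\zeta,
$$

and $A(\mu,\zeta)=\infty$ otherwise. Corollary 1 below shows that the spatial mean of this quantity is infinite for fixed $\zeta$. We therefore use two finite criteria.

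*Mean PAoI with tuned rates.* If every link uses its best update rate, its PAoI is

$$
\inf_\zeta A(\mu,\zeta)=\frac{2+2\sqrt{1-\mu}}{\mu}\in\Big[\frac4\mu-2,\ \frac4\mu-1\Big].
$$

The average $\bar A$ over requests and networks therefore satisfies

$$
4D-2\le\bar A\le4D-1,\qquad D=\sum_fp_f\,\mathbb E[1/\mu_f]. \tag{3}
$$

Here $D$ is the mean local delay studied in [3], and we state our results in terms of $D$.

*Violation probability at a fixed rate.* Fix $\zeta$ and a target $a>1+1/\zeta$. Then $A(\mu,\zeta)\le a$ if and only if

$$
\mu\ge s,\qquad s=\zeta+\frac{1-\zeta}{a-1/\zeta}. \tag{4}
$$

The fraction of requests that miss the target is $V(s)=\sum_fp_f\,\mathbb P(\mu_f<s)$. Small $s$ corresponds to slow updates and a loose target.

## III. AoI Analysis

This section proves three lower bounds. We treat the mean PAoI first, for general and for cache-blind policies, and then the violation probability.

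The *share* of File $f$ is

$$
w_f=\mathbb E\big[m(\nu)\mathbf 1\{f\in\mathcal K\}\big]/\bar z.
$$

Since $|\mathcal K|\le C$, we have $\mathbf w\in\mathcal Q$. For $i\in\Phi_f$, let $\tilde\mu_i\ge\mu_i$ be defined by (2) with $\Phi_{-f}$ as the set of interferers, and put

$$
n_f(s)=\mathbb E\,\#\{i\in\Phi_f:\tilde\mu_i\ge s\}.
$$

**Lemma 1.** *Every uncoordinated policy satisfies $\mathbb E\sum_{i\in\Phi}\mu_i=1/c$. If $w_f<1$, then*

$$
\int_0^\infty n_f(s)\,ds=\frac{w_f}{c(1-w_f)},\qquad \mathbb P(\mu_f<s)\ge e^{-n_f(s)}\quad(s>0). \tag{5}
$$

*Proof:* The probability generating functional (PGFL) of the PPP and (1) give

$$
\mathbb E L_\Phi(t)=e^{-c\bar zt},\qquad \mathbb E L_{\Phi_{-f}}(t)=e^{-c\bar z(1-w_f)t}. \tag{6}
$$

By the Mecke formula,

$$
\mathbb E\sum_i\mu_i=\mathbb E\int\!\!\int_0^\infty e^{-c\bar zu/z}\,du\,\nu(dz)=\frac1c.
$$

The integral in (5) equals $\mathbb E\sum_{i\in\Phi_f}\tilde\mu_i$, which the same computation evaluates as $\bar zw_f/(c\bar z(1-w_f))$.

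Given $\Phi_{-f}$, the value $\tilde\mu_i$ depends only on the coordinate and mark of BS $i$. The number of holders with $\tilde\mu_i\ge s$ is thus conditionally Poisson, and its conditional mean has expectation $n_f(s)$. By Jensen's inequality, this number is zero with probability at least $e^{-n_f(s)}$. On that event $\mu_f<s$ under any association rule. ∎

**Corollary 1.** *For every fixed $\zeta>0$ and every uncoordinated policy, $\sum_fp_f\,\mathbb E A(\mu_f,\zeta)=\infty$.*

*Proof:* As $C<F$, some file has $w_f<1$. Its function $n_f$ is nonincreasing and integrable, so $n_f(\zeta)<\infty$. Hence $\mathbb P(\mu_f<\zeta)>0$. ∎

In particular, the expression in [1, Theorem 1] cannot be a finite spatial mean. Its derivation uses a geometric series that converges only when $\mu_f>\zeta$.

**Theorem 1.** *Every uncoordinated policy satisfies $D\ge4c(M-1)$.*

*Proof:* We first show that

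$$
\mathbb E[1/\mu_f]\ge4c\,(1/w_f-1). \tag{7}
$$

This is trivial if $w_f=1$. If $w_f=0$, then $\mu_f=0$ almost surely and both sides are infinite. Otherwise, let $T=w_f/(c(1-w_f))$. By Lemma 1,

$$
\mathbb E[1/\mu_f]=\int_0^\infty\frac{\mathbb P(\mu_f<s)}{s^2}\,ds\ge\int_0^\infty\frac{e^{-n_f(s)}}{s^2}\,ds.
$$

Minimization over $n\ge0$ gives

$$
\frac{e^{-n}}{s^2}+\frac{4n}{T^2}\ge
\begin{cases}
\dfrac4{T^2}\Big(1+2\ln\dfrac T{2s}\Big),& s<T/2,\\[2mm]
s^{-2},& s\ge T/2.
\end{cases}
$$

The right side integrates to $6/T+2/T$. We substitute $n=n_f(s)$ and use $\int n_f=T$ to obtain $\mathbb E[1/\mu_f]+4/T\ge8/T$, which is (7). Finally, the Cauchy–Schwarz inequality gives $\sum_fp_f/w_f\ge S^2/\sum_fw_f\ge M$. ∎

The bound (7) involves the shares $w_f$ and not the caching probabilities $q_f$. A cache-blind policy forces these to coincide, and it must also serve all files with the same distribution of power laws. This leads to a different dependence on the popularity.

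**Theorem 2.** *Every cache-blind policy satisfies $D\ge c\Lambda^3/(64eC)$.*

*Proof:* We may assume that all $q_f>0$. By Lemma 1 the $\mu_i$ are almost surely summable. List the positive ones as $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$, padding with zeros if necessary. The caches are independent of this list. The best holder of the requested file therefore has rank $k$ with probability

$$
\gamma_k=\sum_fp_fq_f(1-q_f)^{k-1},
$$

independently of the listed values. Jensen's inequality, Cauchy–Schwarz and Lemma 1 yield

$$
D\ge\sum_k\frac{\gamma_k}{\mathbb E\mu_{(k)}}\ge c\Big(\sum_k\sqrt{\gamma_k}\Big)^2. \tag{8}
$$

For $j\ge0$, let $J_j=\{f:2^{-j-1}<q_f\le2^{-j}\}$, and let $\pi_j$ be its total popularity. The interval $(2^{j-1},2^j]$ contains at least $2^{j-1}$ integers $k$. Each of them has $\gamma_k\ge\pi_j2^{-j-1}/e$, because $(1-1/n)^{n-1}\ge1/e$. Thus (8) gives

$$
D\ge\frac{cY^2}{8e},\qquad Y=\sum_j\sqrt{2^j\pi_j}.
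$$

By Hölder's inequality,

$$
\sum_{f\in J_j}(p_f/f)^{1/3}\le\pi_j^{1/3}\Big(\sum_{f\in J_j}f^{-1/2}\Big)^{2/3}\le(4\pi_j|J_j|)^{1/3}.
$$

The cache constraint implies $\sum_j2^{-j}|J_j|\le2C$. Summing over $j$ and applying Hölder's inequality again gives $\Lambda\le4^{1/3}Y^{2/3}(2C)^{1/3}$. Hence $Y^2\ge\Lambda^3/(8C)$. ∎

We now turn to the violation probability. Lemma 1 alone gives $n_f(s)\le w_f/(cs(1-w_f))$, which is too weak by a factor $e$. For ALOHA with a small active probability, that factor comes from the concentration of the conditional success probability (cf. [10]). General power laws have no such concentration. We therefore split each law into its rare high strengths, whose effect does concentrate, and its remaining strengths, which add little coverage.

Let $\varepsilon=s^{1/3}$ and $\eta=s^{2/3}$. Represent $\nu$ as the law of $Q_\nu(U)$, with $U$ uniform on $(0,1)$ and $Q_\nu$ nonincreasing. Let $\nu'$ be the law of $Q_\nu(U)\mathbf 1\{U\le\eta\}$. Define $\bar z'$ and $\mathbf w'$ from the marks $(\mathcal K,\nu')$. Then $\bar z'\ge\eta\bar z>0$ and $\mathbf w'\in\mathcal Q$.

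**Lemma 2.** *There are absolute constants $s_0,\kappa_0>0$ with the following property. For $s\le s_0$, the number $\Delta=\kappa_0\varepsilon\ln(1/\varepsilon)$ lies in $[\varepsilon,1/2]$, and every uncoordinated policy satisfies*

$$
n_f(s)\le\frac1{ecs}\Big[(1+\Delta)\frac{w'_f}{1-w'_f}+\Delta\frac{w_f}{1-w_f}\Big]
$$

*whenever $w_f,w'_f<1$.*

*Proof:* Write $L=L_{\Phi_{-f}}$, and let $L'\ge L$ be the same product formed with the laws $\nu'_i$. Define

$$
H_1=\sup_{0<t<\infty}tL'(t),\qquad H_2=\int_0^\infty\min\{L(t),\varepsilon\}\,dt.
$$

Then $L(t)\le H_1/t$. By monotonicity, also $\min\{L(t),\varepsilon\}\le H_2/t$.

Consider a holder at $u$ with law $\nu$ and $\tilde\mu\ge s$. The function $\ell(v)=L(u/Q_\nu(v))$ is nonincreasing on $(0,1)$ and has integral $\tilde\mu$. We claim that

$$
s\le\int_0^\eta\ell(v)\,dv+\int_\eta^1\min\{\ell(v),\varepsilon\}\,dv.
$$

If $\ell(\eta)\ge\varepsilon$, the first integral is at least $\eta\varepsilon=s$. Otherwise the right side equals $\tilde\mu$. This proves the claim, and it follows that $su\le m(\nu')H_1+m(\nu)H_2$. Since $H_1$ and $H_2$ are independent of $\Phi_f$,

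$$
n_f(s)\le\frac{\bar z'w'_f\,\mathbb EH_1+\bar zw_f\,\mathbb EH_2}{s}. \tag{9}
$$

By (6) and concavity of the minimum,

$$
\mathbb EH_2\le\int_0^\infty\min\{e^{-c\bar z(1-w_f)t},\varepsilon\}\,dt=\frac{\varepsilon(1+\ln(1/\varepsilon))}{c\bar z(1-w_f)}. \tag{10}
$$

To bound $H_1$, take $k=\lfloor1/\varepsilon\rfloor$. For $0\le G\le\eta$,

$$
1-(1-G)^k\ge kG-k^2G^2/2\ge k(1-\varepsilon/2)G.
$$

Since $G_{\nu'}\le\eta$, the PGFL and (1) give

$$
\mathbb E[L'(t)^k]\le e^{-k\omega t},\qquad \omega=(1-\varepsilon/2)\,c\bar z'(1-w'_f).
$$

Monotonicity of $L'$ implies $H_1^k\le k\int_0^\infty t^{k-1}L'(t)^k\,dt$. Hence $\mathbb E[H_1^k]\le k!/(k\omega)^k$. Using $k!\le ek(k/e)^k$, we obtain

$$
\mathbb EH_1\le\frac{(ek)^{1/k}}{1-\varepsilon/2}\cdot\frac1{ec\bar z'(1-w'_f)}. \tag{11}
$$

The first factor in (11) is $1+O(\varepsilon\ln(1/\varepsilon))$, with an absolute constant. Substituting (10) and (11) into (9) proves the lemma for large enough $\kappa_0$ and small enough $s_0$. ∎

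Define

$$
\Psi(x)=\min_{\mathbf q\in\mathcal Q}\sum_fp_fe^{-xq_f}.
$$

Since $te^{-t}\le1$, for all $y\ge0$ and $x'\ge x>0$ we have

$$
e^{-xy}-e^{-x'y}\le\ln(x'/x). \tag{12}
$$

**Theorem 3.** *There is an absolute constant $\kappa_1$ such that, for $s\le s_0$, every uncoordinated policy satisfies*

$$
V(s)\ge\Psi\Big(\frac1{ecs}\Big)-\kappa_1\Big(c+\ln\frac1s\Big)s^{1/3}.
$$

*Proof:* Put

$$
x=\frac1{ecs},\qquad x'=\frac{1+2\Delta}{1-\Delta}\,x,\qquad y_f=\frac{(1+\Delta)w'_f+\Delta w_f}{1+2\Delta}.
$$

The set $\mathcal Q$ is convex, so $\mathbf y\in\mathcal Q$.

If $\max\{w_f,w'_f\}\le\Delta$, Lemma 2 gives $n_f(s)\le x'y_f$, and Lemma 1 gives $\mathbb P(\mu_f<s)\ge e^{-x'y_f}$. Otherwise $x'y_f\ge x\Delta^2$, so $e^{-x'y_f}\le1/(x\Delta^2)\le ec\varepsilon$. In both cases,

$$
\mathbb P(\mu_f<s)\ge e^{-x'y_f}-ec\varepsilon\ge e^{-xy_f}-4\Delta-ec\varepsilon,
$$

where the last step uses (12) and $\Delta\le1/2$. Averaging over $f$ completes the proof. ∎

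## IV. AoI Optimization

We now construct policies that meet the three lower bounds, starting with the mean PAoI.

*Problem 1 (Minimum mean PAoI):* Find the infimum of $D$ over uncoordinated policies, over cache-blind policies and over common muting. We denote these by $D^*$, $D_{\rm b}$ and $D_{\rm c}$, respectively.

One estimate covers all three constructions. Let $\beta(\nu)=\nu((0,\infty))$ and

$$
\sigma=c\,\mathbb E\Big[\frac{m(\nu)}{1-\beta(\nu)}\Big].
$$

**Lemma 3.** *Suppose that every holder of File $f$ uses strength $z$ with probability at least $\beta_f>0$, and that $\sigma<q_fz$. If the nearest holder serves, then*

$$
\mathbb E[1/\mu_f]\le\frac1{\beta_f}\Big(1-\frac\sigma{q_fz}\Big)^{-1}.
$$

*Proof:* The serving coordinate $u$ is exponential with rate $q_f$. Given $u$, the interferers form a PPP $\Xi$ whose intensity is at most that of $\Phi$. Since $G_\nu\le\beta(\nu)$, the PGFL and (1) give

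$$
\mathbb E\Big[\frac1{L_\Xi(t)}\,\Big|\,u\Big]\le\exp\Big(\mathbb E\int_0^\infty\frac{G_\nu(v/t)}{1-G_\nu(v/t)}\,dv\Big)\le e^{\sigma t}.
$$

Now use $\mu_f\ge\beta_fL_\Xi(u/z)$ and average over $u$. ∎

**Theorem 4.** *Let $N=(\sqrt F+S)^2/C$. For every popularity distribution and all $1\le C<F$,*

$$
4c(M-1)\le D^*\le4c(\sqrt M+1)^2+2, \tag{13}
$$

$$
\max\Big\{1,\frac{c\Lambda^3}{64eC}\Big\}\le D_{\rm b}\le8\max\{1,2c\}\Big(1+\frac{8\Lambda^3}C\Big), \tag{14}
$$

$$
\Big(1-\frac CF\Big)^2cN\le D_{\rm c}\le\Big(c+\frac CF\Big)\Big(N+\frac F{F-C}\Big). \tag{15}
$$

*If $C=1$, the upper bound in (13) improves to $4cM+2$. Both upper bounds on $D^*$ are achieved with equal caching probabilities and a single nonzero power level.*

*Proof:* The lower bounds in (13) and (14) follow from Theorems 1 and 2 and from $\mu_f\le1$.

*Upper bound in (13).* Divide the files, in order of popularity, into $B=\lceil F/C\rceil$ blocks of size $C$, the last possibly smaller. Let $\pi_j$ be the popularity of block $j$ and $R=\sum_j\sqrt{\pi_j}$. Each BS stores a uniformly chosen block. A BS with block $j$ has strength 1 with probability $\beta_j$ and is muted otherwise, where

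$$
\frac{\beta_j}{1-\beta_j}=\frac{\sqrt{\pi_j}}{2cR}. \tag{16}
$$

Then $q_f=1/B$ and $\sigma=1/(2B)$. Lemma 3 gives

$$
D\le\sum_j\frac{2\pi_j}{\beta_j}=2+4cR^2.
$$

If $C=1$, then $R^2=M$. In general, for $j\ge2$, each file $f$ of block $j-1$ satisfies $\pi_j\le Cp_f$. Thus $\sqrt{\pi_j}$ is at most $C^{-1/2}$ times the sum of $\sqrt{p_f}$ over block $j-1$. It follows that $R\le1+\sqrt M$.

*Upper bound in (14).* For $j\ge0$ with $2^j\le F$, let group $j$ consist of the files with $2^j\le f<2^{j+1}$, and let $\pi_j$ now be its popularity. Put

$$
a_j=(2^j\pi_j)^{1/3},\qquad W=\sum_ja_j,\qquad r_j=\min\Big\{1,\frac{Ca_j}{2^jW}\Big\}.
$$

Cache each file of group $j$ with probability $r_j$, which gives a vector in $\mathcal Q$. Let $b=\min\{1/4,1/(8c)\}$. All BSs use the law that places mass $b$ at strength 1, mass $br_ja_j/W$ at strength $1/r_j$ for each $j$, and the remaining mass at zero. Masses at equal strengths are added.

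This law has $\beta(\nu)\le2b\le1/2$ and $m(\nu)=2b$, so $\sigma\le1/2$. Apply Lemma 3 with $z=1/r_j$. The delay of a file in group $j$ is at most $2/b$ if $r_j=1$, and at most $2W/(br_ja_j)$ otherwise. Averaging over the files gives

$$
D\le\frac2b\Big(1+\frac{W^3}C\Big).
$$

Moreover,

$$
a_j\le(4^jp_{2^j})^{1/3}\le2\sum_{2^{j-1}<f\le2^j}(p_f/f)^{1/3},
$$

so $W\le2\Lambda$.

*Lower bound in (15).* The exact delay for given $\beta$ and $\mathbf q$ is in [3, Theorem 2], but a simpler estimate suffices. Let $u$ be the serving coordinate, so that $\mu_f\le\beta L_{\Phi_{-f}}(u)$. Put $\rho=c\beta/(1+c\beta)$. Jensen's inequality and (6) give

$$
\mathbb E[1/\mu_f]\ge\frac1\beta\,\mathbb E\,e^{c\beta(1-q_f)u}=c(1-\rho)^2\Big(\frac1\rho+\frac1{q_f-\rho}\Big)
$$

when $q_f>\rho$, and the delay is infinite otherwise. A finite $D$ thus requires $q_f>\rho$ for all $f$, and so $\rho<C/F$. Since $F\rho+\sum_f(q_f-\rho)\le C$, Cauchy–Schwarz gives

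$$
\frac1\rho+\sum_f\frac{p_f}{q_f-\rho}\ge N.
$$

*Upper bound in (15).* Choose $\beta$ and $\mathbf q$ by

$$
\sigma=\frac{c\beta}{1-\beta}=\frac C{\sqrt F(\sqrt F+S)},\qquad q_f=\min\Big\{1,\ \sigma+\frac{C\sqrt{p_f}}{\sqrt F+S}\Big\}.
$$

This placement has the shifted square-root form found in [1]. It lies in $\mathcal Q$, and $\sigma<C/F$. Lemma 3 gives

$$
D\le(c+\sigma)\Big(\frac1\sigma+\sum_f\frac{p_f}{q_f-\sigma}\Big)\le(c+\sigma)\Big(N+\frac1{1-\sigma}\Big),
$$

which implies the stated bound. ∎

Since $M\le F/C$, the next corollary follows from (3), (13) and (15).

**Corollary 2.** *Fix $\alpha$ and $\theta$, and let $M\to\infty$ along any sequence of libraries and cache sizes. With tuned update rates, the minimum mean PAoI over uncoordinated policies is $(1+o(1))\,16cM$. The minimum under common muting is larger by the factor*

$$
(1+o(1))\,\frac14\Big(1+\frac{\sqrt F}S\Big)^2. \tag{17}
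$$

The loss in (17) is caused by the critical caching probability. The least cached file forces the common $\beta$ down to order $C/F$, and every request then waits for an active slot. Under (16), only the holders of unpopular files transmit so rarely.

Coordination could improve on (16) by at most a constant factor. At most $\lceil1/\theta\rceil$ BSs can have SIR above $\theta$ in the same slot. Hence any placement and schedule that are independent of the request satisfy $\sum_f\mu_f\le C\lceil1/\theta\rceil$, and Cauchy–Schwarz gives $D\ge M/\lceil1/\theta\rceil$.

*Problem 2 (Best real-time guarantee):* For $s$ given by (4), find the infimum $V^*(s)$ of $V(s)$ over uncoordinated policies.

**Theorem 5.** *Fix $\alpha$ and $\theta$. As $s\to0$, uniformly in $F$, $C$ and the popularity distribution,*

$$
V^*(s)=\Psi\Big(\frac1{ecs}\Big)+O\Big(s^{1/3}\ln\frac1s\Big).
$$

*This value is attained, to the same accuracy, by common muting with*

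$$
\beta=es,\qquad q_f=\min\Big\{1,\max\Big\{0,\ ecs\ln\frac{p_f}\tau\Big\}\Big\},
$$

*where $\tau>0$ is chosen so that $\sum_fq_f=C$.*

*Proof:* Theorem 3 is the lower bound. Let $x=1/(ecs)$. The stated $\mathbf q$ satisfies the Karush–Kuhn–Tucker conditions of the convex program defining $\Psi(x)$, so it is a minimizer. This program is the hit-probability problem of [15] for a Poisson coverage number.

Let $\varepsilon=s^{1/3}$ and $\chi=\beta/(1-\beta)$, and suppose that $q_f>0$. Given the serving coordinate $u$, we have $\mu_f=\beta e^{-X}$, where

$$
X=-\sum_i\ln\big(1-\beta g(u_i/u)\big)\le\chi\sum_ig(u_i/u)
$$

and the sums run over the interferers. Because $\beta=es$, the target is missed exactly when $X>1$.

The right side is stochastically dominated by the same expression for a unit-rate PPP, which has mean $\chi cu$ and variance at most $\chi^2cu$. For

$$
u\le u_*=\frac{1-\varepsilon}{c\chi}=(1-\varepsilon)(1-\beta)x,
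$$

Chebyshev's inequality gives $\mathbb P(X>1\mid u)\le\chi/\varepsilon^2$. By (12),

$$
\mathbb P(\mu_f<s)\le e^{-q_fu_*}+\chi/\varepsilon^2\le e^{-xq_f}+O(s^{1/3}).
$$

The final bound is trivially true when $q_f=0$. Averaging over $f$ completes the proof. ∎

For equally popular files, $\Psi(x)=e^{-xC/F}$. For a fixed violation level $v\in(0,1)$, the largest such library that an uncoordinated policy can support is therefore

$$
F=(1+o(1))\,\frac{C}{ecs\ln(1/v)}\qquad(s\to0).
$$

## V. Numerical Results

We illustrate Theorem 4 for Zipf popularities $p_f\propto f^{-\psi}$. All entries below are evaluations of the proved bounds, and no simulation is involved.

Table I gives the growth of the minimum mean PAoI as $F\to\infty$, with $C$, $\alpha$ and $\theta$ fixed.

**Table I. Order of the minimum mean PAoI with tuned rates**

| Skew | Common muting | Cache-blind | All uncoordinated |
|---|---|---|---|
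| $0\le\psi<1$ | $F$ | $F$ | $F$ |
| $\psi=1$ | $F$ | $F/\ln F$ | $F/\ln F$ |
| $1<\psi<2$ | $F$ | $F^{2-\psi}$ | $F^{2-\psi}$ |
| $\psi=2$ | $F$ | $\ln^3F$ | $\ln^2F$ |
| $\psi>2$ | $F$ | $1$ | $1$ |

Common muting gains only a constant factor from skewed demand. At $\psi=2$ all three classes have different orders, so power control alone cannot replace dependence on the cache. For $\psi<1$, the ratio $\sqrt F/S$ tends to $(1-\psi/2)/\sqrt{1-\psi}$. The factor (17) thus tends to about $1.37$ at the skew $\psi=0.8$ used in [1].

Table II takes $\alpha=4.5$, $\theta=1$ and $C=1$, so that $c\approx1.418$. The intervals are rounded outward.

**Table II. Bounds on the minimum mean local delay, in slots**

| $F$ | $\psi$ | $D^*$ | $D_{\rm c}$ |
|---|---|---|---|
| 30 | 0.8 | [139, 147] | [146, 163] |
| 1000 | 0.8 | [3963, 3972] | [4772, 4788] |
| 1000 | 1.5 | [802, 810] | [2684, 2694] |

The first row uses the library of [1], and there optimized common muting is within 18% of the best uncoordinated policy. In the last row, the rule (16) reduces the delay by a factor above 3.3 and is within 1% of optimal.

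## VI. Conclusion

We derived PAoI limits for interference-limited Poisson caching networks with Rayleigh fading, over all policies with independent BSs and memoryless power control. For the mean PAoI with tuned rates, uniform caching with square-root activity is asymptotically optimal, common muting can lose an unbounded factor, and cache-blind policies obey a cube-root law. For the probability of missing a loose target at a small fixed rate, common muting with a logarithmic placement is optimal up to a vanishing additive error. The sharp constant for cache-blind policies is not determined here, nor are the sharp limits for schedules with memory or feedback-driven power.

## References

[1] L. Yang, Y. Zhong, F.-C. Zheng, and S. Jin, "Edge caching with real-time guarantees," arXiv:1912.11847, 2019.

[2] W. Wen, Y. Cui, F.-C. Zheng, S. Jin, and Y. Jiang, "Enhancing performance of random caching in large-scale heterogeneous wireless networks with random discontinuous transmission," arXiv:1802.03271, 2018.

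[3] L. Yang, F.-C. Zheng, Y. Zhong, and S. Jin, "On meta distribution and local delay for cache-enabled networks with random DTX: Analysis and optimization," arXiv:2008.00248, 2020.

[4] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," in *Proc. IEEE INFOCOM*, 2010.

[5] M. Haenggi, "The local delay in Poisson networks," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[6] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Optimizing information freshness in wireless networks: A stochastic geometry approach," arXiv:2002.08768, 2020.

[7] D. Malak, M. Médard, and J. G. Andrews, "Spatial concentration of caching in wireless heterogeneous networks," arXiv:2006.11283, 2020.

[8] X. Zhang and M. Haenggi, "Delay-optimal power control policies," *IEEE Trans. Wireless Commun.*, vol. 11, no. 10, 2012.

[9] X. Zhang and M. Haenggi, "Random power control in Poisson networks," *IEEE Trans. Commun.*, vol. 60, no. 9, 2012.

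[10] S. S. Kalamkar and M. Haenggi, "The spatial outage capacity of wireless networks," arXiv:1708.05870, 2017.

[11] H. S. Dhillon, R. K. Ganti, F. Baccelli, and J. G. Andrews, "Modeling and analysis of K-tier downlink heterogeneous cellular networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 3, 2012.

[12] H. P. Keeler, B. Błaszczyszyn, and M. K. Karray, "SINR-based k-coverage probability in cellular networks with arbitrary shadowing," in *Proc. IEEE ISIT*, 2013.

[13] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

[14] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[15] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015, arXiv:1409.7626.
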